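# Network Method-of-Moments Beyond Counting: Polynomial-Time Rates, Low-Degree Lower Bounds and a Statistical-Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network moments are usually estimated by counting a motif, either completely or along a reduced design. In sparse networks counting is slow, and it fails once the motif becomes rare. We ask what accuracy other methods can reach at polynomial cost. We consider the $n$-node graphon model with a known bound $\rho\ge(\log n)/n$ on the edge probabilities, and assume neither smoothness nor low rank.

We give polynomial-time estimators whose errors are governed by the clique number of the motif. They are root-$n$ accurate for every fixed $K_5$-free motif when $\rho\ge n^{-1/2}\log^2n$, in time $\tilde O(n^4)$, and for every fixed motif when $\rho\ge n^{-1/6}\log^2 n$, in time $O(n^6)$. The network need not contain any copy of the motif.

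We also prove lower bounds for all estimators that are polynomials of degree $n^{o(1)}$. They match our error exponents at every polynomial sparsity level for motifs of clique number four, and for $\rho\le n^{-1/2}$ for all larger clique numbers. On block models with $O(\sqrt n)$ blocks, exhaustive search beats these bounds by a power of $n$, for instance when the motif contains $K_4$ and $n\rho=n^\gamma$ with $0<\gamma\le2/5$.

## 1 Introduction

### 1.1 Background: network moments

Let $X_1,\dots,X_n$ be i.i.d. Uniform$[0,1]$, and let $f:[0,1]^2\to[0,1]$ be symmetric and measurable, possibly depending on $n$. We observe an undirected network $A$ with conditionally independent edges
$$A_{ij}\sim\mathrm{Bernoulli}\big(\rho f(X_i,X_j)\big),\qquad i<j .$$
The bound $\rho\le1$ is known. Throughout, $d:=n\rho\ge\log n$.

A *motif* $R$ is a fixed connected graph on $[r]$ with $s\ge1$ edges and clique number $\omega$. The target of inference is
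$$\theta=t(R,f):=\mathbb E\prod_{ij\in E(R)}f(X_i,X_j),$$
which is the population network moment up to a known factor.

Since Bickel, Chen and Levina (2011), the standard estimator has been the rescaled number of copies of $R$ in $A$. Its distribution theory is well developed (Zhang and Xia, 2022; Chatterjee, Dan and Bhattacharya, 2024; Qi et al., 2024).

### 1.2 Computational challenge: where counting stops

The complete count visits $O(n^r)$ tuples. Shao, Xia and Zhang (2023) reduce it to a design of $N$ tuples and describe how accuracy deteriorates as $N$ decreases. On the scale of $\theta$, the reduced count has variance of order at least $1/(N\rho^s)$, already for $f\equiv1/2$. Root-$n$ accuracy therefore requires $N\gtrsim n\rho^{-s}$. The exponent of the cost grows with the motif, and below some sparsity level even the complete count fails. For cyclic motifs, that paper and Zhang and Xia (2022) assume $\rho\gg n^{-2/r}$.

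**Example 1.1.** For $R=K_4$, counting has root-$n$ accuracy only if $\rho\gtrsim n^{-1/2}$.

**Example 1.2.** For $R=K_{5,5}$, counting needs $\rho\gtrsim n^{-9/25}$. If $\rho\ll n^{-2/5}$, then with high probability there is no copy to count.

**Example 1.3.** For $R=K_r$, counting needs $\rho\gtrsim n^{-2/r}$. If $r\ge14$ and $\rho=n^{-1/6}\log^2n$, then with high probability there is no copy to count.

We show that the exponent in Example 1.1 is a barrier for all low-degree polynomial estimators. The barriers in Example 1.2, and in Example 1.3 for large $r$, can be crossed in polynomial time.

### 1.3 Two meanings of a statistical-computational trade-off

A trade-off may describe one family of statistics, as it does for reduced counts. It may also describe the estimation problem itself. The second meaning requires both better algorithms and lower bounds.

On the algorithmic side, the natural alternative to counting is to estimate the edge probabilities and plug them in. Levin and Levina (2019) do this under a low-rank latent space model. Without structural assumptions, the cut-norm rate of Klopp and Verzelen (2019) leads to an error of order $d^{-1/2}$, which is root-$n$ only for dense networks.

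For lower bounds, a standard restricted model of computation is the class of low-degree polynomials (Hopkins, 2018; Schramm and Wein, 2022). It has been applied to estimating the whole graphon (Luo and Gao, 2024), to recovering many communities (Chin et al., 2025; Carpentier, Giraud and Verzelen, 2025), and to testing between two planted models (Rush et al., 2022; Skeja et al., 2026). Bangachev and Bresler (2025) study which signed counts distinguish a block model from an Erdős–Rényi graph. We know of no earlier low-degree lower bound for estimating a single network moment.

### 1.4 Our contributions

Write $d=n^\gamma$ and the worst-case root mean squared error as $n^{-b+o(1)}$. In each row of Table 1, a polynomial-time estimator attains the exponent $b$, and no polynomial of degree $n^{o(1)}$ attains a larger one (Corollary 3.1).

**Table 1.** Matching error exponents.

| Motif | Range | Exponent $b$ |
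|---|---|---|
| $\omega\le3$, containing $K_{4,4}$ | $0<\gamma\le1$ | $\min\{\gamma,1/2\}$ |
| any motif with $\omega=4$ | $0<\gamma\le1$ | $\min\{\max(\gamma/2,\,3\gamma-1),\,1/2\}$ |
| any motif with $\omega\ge5$ | $0<\gamma\le1/2$ | $\gamma/2$ |

The upper bounds come from a data-aware reduction, which corrects the kernel by a pilot estimate of the network. Once $d\gg\sqrt n\log n$, it lowers the number of tuples needed for root-$n$ accuracy from $n\rho^{-s}$ to $n\rho^{-\binom\omega2}$, provided the latter is at most $n^\omega$. A refined pilot makes both exponents independent of the motif: for $\rho\ge n^{-1/6}\log^2n$, every non-degenerate network moment has an asymptotically valid root-$n$ confidence interval computable in $O(n^6)$ time.

The lower bounds come from explicit pairs of block models. Their signed moments are given by ranks of matrices over $\mathbb F_2$, and a graph reduction bounds all of them at once. In the ranges stated in Section 4, exhaustive search beats these lower bounds, so the obstacle is computational.

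**Notation.** $\operatorname{Av}$ denotes an average over the indicated indices in $[n]$. For $n\times n$ matrices, $\langle K,L\rangle=\operatorname{Av}_{u,x}K(u,x)L(u,x)$ and $\|K\|_2^2=\langle K,K\rangle$. The norm $\|K\|_{\rm op}$ is the largest singular value divided by $n$. An edge set $S$ is identified with the graph it spans, which has $|S|$ edges and $v(S)$ nodes. Constants $c,C$ depend only on $R$, and $n\ge n_0(R)$. Time counts arithmetic operations and random draws, and $\tilde O$ hides logarithmic factors. All proofs are in the Supplementary Material at the end.

## 2 Data-aware reduction of network moments

### 2.1 Method and theory for general motifs

We may generate $A$ in two steps. First draw a latent dense network $G$ with edge probabilities $f(X_i,X_j)$, and then keep each edge with probability $\rho$. We estimate
$$t(R,G):=\operatorname{Av}_{x\in[n]^r}\prod_{e\in E(R)}G(x_e),$$
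where $x_e=(x_i,x_j)$ for $e=\{i<j\}$.

A *replica of rate $p$* is a matrix $\tilde G(u,x)=G(u,x)\xi(u,x)/p$. Here the $\xi(u,x)$ are Bernoulli$(p)$, independent over ordered pairs and independent of $(X,G)$.

**Lemma 2.1.** *If $p_1+\dots+p_m\le\rho/2$, then from $A$ one can generate replicas of rates $p_1,\dots,p_m$ that are independent given $G$.*

A *pilot* is a symmetric matrix $M$ with entries in $[0,1]$, and its *residual* is $\Delta=G-M$. Let $\Pi$ be the projection onto the convex set of pilots: symmetrize, then clip. Reserve a replica $\tilde G_0$ of rate $\rho/8$. With a large absolute constant $C_0$, define
$$\eta=C_0\sqrt{(\log n)/d},\qquad\mathcal E=\{\|\tilde G_0-G\|_{\rm op}\le\eta/5\}.$$

**Lemma 2.2.** *We have $\mathbb P(\mathcal E\mid G)\ge1-n^{-10}$. There is a map $\mathrm{Repair}$ from pilots to pilots, computable from $\tilde G_0$ in $\tilde O(n^4)$ time, such that on $\mathcal E$, for every pilot $M$,*
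$$\|G-\mathrm{Repair}(M)\|_{\rm op}\le\eta,\qquad\|G-\mathrm{Repair}(M)\|_2\le\|G-M\|_2 .$$

This is the familiar energy argument of Frieze and Kannan (1999) and Trevisan, Tulsiani and Vadhan (2009).

Next, expand around the pilot:
$$t(R,G)=\sum_{S\subseteq E(R)}t_S,\qquad t_S:=\operatorname{Av}_x\prod_{e\in S}\Delta(x_e)\prod_{e\notin S}M(x_e).\tag{1}$$
We estimate some of these terms without bias and discard the others, in the spirit of higher-order influence functions (Robins et al., 2008). Let $\mathcal S$ be a family of subsets of $E(R)$ that is closed under taking subsets. Reserve $s$ further replicas $\tilde G_e$ of rate $\rho/(8s)$, not used by the pilot. The *corrected kernel* is
$$h_{\mathcal S}(x)=\sum_{S\in\mathcal S}\ \prod_{e\in S}(\tilde G_e-M)(x_e)\prod_{e\notin S}M(x_e).\tag{2}$$
Dense sets $S$ are too noisy to estimate. The next lemma says which terms can be discarded.

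**Lemma 2.3.** *Suppose $\|\Delta\|_{\rm op}\le\eta$. Then $|t_S|\le\eta$ for all $S\ne\emptyset$. Moreover, $|t_S|\le\eta^2$ unless the nodes of $S$ form a clique of $R$.*

Accordingly, set $\mathcal S_0=\{\emptyset\}$, and let $\mathcal S_1$ consist of $\emptyset$ and all $S$ whose nodes form a clique of $R$. Take $M=\mathrm{Repair}(0)$. For $j=0,1$, let $\hat\theta_j$ be the average of $h_{\mathcal S_j}$ over $N$ independent uniform tuples from $[n]^r$. The total time is $\tilde O(n^4+N)$.

**Theorem 2.1.** *For every motif and every $G$, we have $\mathbb E[\{\hat\theta_j-t(R,G)\}^2\mid G]\le C\delta_j^2$, where*
$$\delta_0=\sqrt{\frac{\log n}{d}}\quad(\text{with }N=n),\qquad\delta_1=\frac{\log n}{d}+\Big(N\rho^{\binom\omega2}\Big)^{-1/2}\quad(\text{for }1\le N\le n^\omega).$$

**Remark 2.1.** The rate $\delta_0$ is the plug-in rate of Section 1.3, and we do not claim it as new. Its optimality, proved in Section 3, is new.

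### 2.2 A refined pilot for motifs with large cliques

The bound $\delta_1$ deteriorates as $\omega$ grows. To discard more terms, we need a pilot whose residual also has small four-way correlations.

For $\mathbf u=(u,u',w,w')\in[n]^4$ and $L\in\{\mathbf 1,M,\Delta\}$, where $\mathbf 1$ is the all-ones matrix, define
$$\Gamma_L(\mathbf u)=\operatorname{Av}_x\Delta(u,x)\Delta(u',x)L(w,x)L(w',x).$$
A star exchanges the two pairs, so that $\Gamma^*_L(u,u',w,w')=\Gamma_L(w,w',u,u')$. Put
$$\Psi(M)=\max_{L,L'}\operatorname{Av}_{\mathbf u}\big(\Gamma_L\Gamma^*_{L'}\big)^2 .$$
A *V-shape* is a path with two edges. Let $\mathcal S_2$ consist of the sets $S\subseteq E(R)$ that do not contain two node-disjoint V-shapes.

**Lemma 2.4.** *If $S\notin\mathcal S_2$, then $t_S^2\le\Psi(M)$. If $S\in\mathcal S_2$, then $[r]$ can be ordered so that each node has at most four earlier neighbours in $S$.*

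The quantity $\Psi$ does not depend on $R$, so one procedure serves all motifs. Assume $n\rho^4\ge\log^6n$, and set
$$\kappa=(n\rho^4)^{-1/4}\log^{3/2}n\le1,\qquad T=\lceil\kappa^{-2}\rceil,\qquad m=\lceil\log n\rceil .$$
Reserve $3T$ *update replicas* of rate $p_1=\rho/(24T)$ and $4m$ *test replicas* of rate $p_2=\rho/(32m)$. All reserved rates now sum to $\rho/2$. Below, a tilde leaves $\mathbf 1$ and $M$ unchanged and replaces $\Delta$ by $\tilde G-M$, with a separate replica for each factor.

Start from $M_1=\mathrm{Repair}(0)$. For $t=1,\dots,T$, perform the following steps with $M=M_t$.

1. Select each column $x$ independently with probability $1/T$. For each selected $x$, read column $x$ of four test replicas in which that column is still unused. Compute
$$\hat\Gamma_L(\mathbf u)=\frac Tn\sum_{x\text{ selected}}\tilde\Delta(u,x)\tilde\Delta(u',x)\tilde L(w,x)\tilde L(w',x),\qquad\bar\Gamma_L=\operatorname{sign}(\hat\Gamma_L)\,(|\hat\Gamma_L|-\kappa)_+ .$$
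2. Choose $(L,L')$ to maximize $\operatorname{Av}(\bar\Gamma_L\bar\Gamma^*_{L'})^2$. Call the maximum $\bar\Psi$, and set $\phi=\bar\Gamma_L(\bar\Gamma^*_{L'})^2$.
3. With three fresh update replicas, compute
$$V(u,x)=\operatorname{Av}_{u',w,w'}\phi(\mathbf u)\,\tilde\Delta(u',x)\tilde L(w,x)\tilde L(w',x),$$
and set $M_{t+1}=\mathrm{Repair}\big(\Pi\{M+V/(8\eta^2)\}\big)$.

Output $\hat M=M_t$ for an independent uniform $t\in[T]$. If a column runs out of test replicas, output $M_1$.

**Lemma 2.5.** *If $n\rho^4\ge\log^6n$, then $\mathbb E[\Psi(\hat M)\mid G]\le C\kappa^2\eta^2$.*

Let $\hat\theta_2$ be the average of $h_{\mathcal S_2}$ with pilot $\hat M$, evaluated by the importance sampling scheme in Section A.3.

**Theorem 2.2.** *Suppose $n\rho^4\ge\log^6n$. For every motif and every $G$, the estimator $\hat\theta_2$ takes $O(n^6)$ time and satisfies*
$$\mathbb E[\{\hat\theta_2-t(R,G)\}^2\mid G]\le C\delta_2^2,\qquad\delta_2=(n\rho^2)^{-3/4}\log^2n .$$

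### 2.3 Application: statistical inference

Define
$$g(x)=\sum_{i=1}^r\Big\{\mathbb E\Big[\prod_{jk\in E(R)}f(X_j,X_k)\,\Big|\,X_i=x\Big]-\theta\Big\},\qquad\sigma^2=\operatorname{Var}g(X_1).$$
Then $\sigma^2=\sum_{i,j}\{t(R_{ij},f)-\theta^2\}$, where $R_{ij}$ glues two copies of $R$ by identifying node $i$ of one with node $j$ of the other. Let $\hat\sigma^2$ be the positive part of this expression, with each moment estimated by $\hat\theta_0$.

**Corollary 2.1.** *Under the conditions of Theorem 2.1 or 2.2, respectively,*
$$\sup_f\mathbb E(\hat\theta_j-\theta)^2\le C(n^{-1}+\delta_j^2).$$
*Suppose further that one of the following holds:*

- *$j=1$, $\ d/(\sqrt n\log n)\to\infty$ and $N\rho^{\binom\omega2}/n\to\infty$;*
- *$j=2$ and $\rho\ge n^{-1/6}\log^2n$.*

*Then, for fixed $\sigma_0>0$ and $\beta\in(0,1)$, uniformly over $f$ with $\sigma\ge\sigma_0$, we have $\hat\sigma/\sigma\to1$ in probability and*
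$$\mathbb P\big(|\hat\theta_j-\theta|\le z_{1-\beta/2}\,\hat\sigma/\sqrt n\big)\to1-\beta .$$

**Remark 2.2.** To first order, this interval is as short as the one from the complete count in the unobserved dense network $G$. With $N=n^\omega$, the condition on $N$ reads $\rho\gg n^{-2/\omega}$. In particular, every $K_5$-free motif is covered in $\tilde O(n^4)$ time once $\rho\ge n^{-1/2}\log^2n$.

## 3 Low-degree lower bounds for network moments

We construct two block models with different values of $\theta$ that low-degree polynomials cannot separate. The construction combines the parity gadget of Cai, Fürer and Immerman (1992) with a quadratic form over $\mathbb F_2$. The gadget forces any subgraph that sees the difference to be rich in cycles. The quadratic form weakens the signal along long paths, while a whole clique pays for it only once.

Fix a *base graph* $B\in\{K_{4,4},K_4,K_5\}$ contained in $R$. We call its nodes $1,\dots,v(B)$ *colours*. Set $\iota=0$ for $K_{4,4}$ and $\iota=1$ for the cliques. Let
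$$q_0=\max(d,\,n^4\rho^6)\ \text{ if }B=K_4,\qquad q_0=d\ \text{ otherwise},$$
and take $q=4^\ell\in[q_0,4q_0)$.

For $\tau\in\{+1,-1\}$, each node independently receives a type $(c,y,z,\chi)$. The colour $c$ and the vectors $y,z\in\mathbb F_2^\ell$ are independent and uniform. Given these, the signs $\chi_b\in\{\pm1\}$, indexed by the neighbours $b$ of $c$ in $B$, are uniform subject to
$$\prod_b\chi_b=\tau^{\mathbb 1[c=1]}(-1)^{\iota\,y\cdot z}.\tag{3}$$
For two types, define
$$\zeta=\chi_{c'}\,\chi'_c\,(-1)^{y\cdot z'+y'\cdot z}\ \text{ if }cc'\in E(B),\qquad\zeta=0\ \text{ otherwise}.\tag{4}$$
Given a degree $D\ge1$, set $a=D^{-3/2}/10$. The two graphons are $f_\pm=(1+a\zeta)/2$. Write $\mathbb E_\pm$ and $\theta_\pm$ for the corresponding expectations and targets.

**Theorem 3.1.** *Suppose $d\le\sqrt n$ and $R$ contains $B$. For every $D\ge1$ and every polynomial $\hat\theta$ of degree at most $D$ in the entries of $A$,*
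$$\max_\pm\ \big\{\mathbb E_\pm(\hat\theta-\theta_\pm)^2\big\}^{1/2}\ \ge\ cD^{-24}\times\begin{cases}d^{-1},&B=K_{4,4},\\ \min\{d^{-1/2},\,(n^4\rho^6)^{-1/2}\},&B=K_4,\\ d^{-1/2},&B=K_5.\end{cases}$$
*The models $f_\pm$ have at most $256\,q_0$ blocks.*

**Corollary 3.1.** *Let $d=n^\gamma$, with $(R,\gamma,b)$ as in a row of Table 1. Some estimator computable in $\tilde O(n^4)$ time has worst-case root mean squared error at most $n^{-b+o(1)}$. Every polynomial of degree $n^{o(1)}$ has worst-case root mean squared error at least $n^{-b-o(1)}$.*

**Remark 3.1.** For $\omega=4$ there are three phases. For $d\le n^{2/5}$, the plug-in estimator meets the lower bound. For $n^{2/5}\le d\le n^{1/2}$, the exponent is that of counting copies of $K_4$, however large $R$ is. Above $\sqrt n$, the exponent is $1/2$. Thus the condition $\rho\gg n^{-1/2}$ in the existing theory for $K_4$ cannot be relaxed by a power of $n$ with any polynomial of degree $n^{o(1)}$.

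## 4 A statistical-computational gap

Let $\mathcal F_n$ be the class of block-model graphons with at most $256\sqrt n$ blocks. Let $\mathcal N$ be the finite set of pilots with entries in $\{0,1/n,\dots,1\}$ that are block-constant for some partition of $[n]$ into at most $256\sqrt n$ classes.

Take the pilot that minimizes $\|\tilde G_0-M\|_2$ over $\mathcal N$. This is the least squares fit of Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017), computed by exhaustive search. Let $\mathcal S_3$ be the family of forests in $R$, and set $\hat\theta_3=\operatorname{Av}_xh_{\mathcal S_3}(x)$.

**Theorem 4.1.** *For every motif,*
$$\sup_{f\in\mathcal F_n}\big\{\mathbb E(\hat\theta_3-\theta)^2\big\}^{1/2}\le C\Big\{n^{-1/2}+\Big(\frac{\log n}d\Big)^{3/2}\Big\}.$$

Write $d=n^\gamma$ with $\gamma>0$. In each of the following cases $q_0=d\le\sqrt n$, so the pair $f_\pm$ lies in $\mathcal F_n$:

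- $R$ contains $K_4$ and $\gamma\le2/5$;
- $R$ contains $K_5$ and $\gamma\le1/2$;
- $R$ contains $K_{4,4}$ and $\gamma<1/2$.

In each case, $\hat\theta_3$ beats all polynomials of degree $n^{o(1)}$ on $\mathcal F_n$ by a power of $n$. For $R=K_4$ and $d=n^{2/5}$, for example, exhaustive search has error $O(n^{-1/2})$, while every such polynomial has worst-case error at least $n^{-1/5-o(1)}$.

## 5 Discussion

Theorem 3.1 is an unconditional statement about polynomials. It is evidence of hardness for general polynomial-time algorithms, not a proof of it, and the low-degree heuristic has known exceptions (Holmgren and Wein, 2021). Our estimators run in polynomial time but are not themselves low-degree polynomials. The lower bounds are worst-case, and the hard pair changes with $n$.

Two ranges remain open. For $\omega\ge5$, our results place the threshold for root-$n$ estimation between $\rho=n^{-1/2}$ and $\rho=n^{-\max(2/\omega,\,1/6)}$, up to $n^{o(1)}$ factors. For $K_4$-free motifs without $K_{4,4}$, we give only an upper bound. It is not always the best one: plain counting already does better for the triangle.

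Our confidence intervals are first-order accurate. We have not derived Edgeworth corrections like those of Shao, Xia and Zhang (2023). We have also not optimized the running times or studied the methods numerically.

---

# Supplementary Material

## A Proofs for Section 2

### A.1 Replicas and the basic pilot

**Proof of Lemma 2.1.** Each unordered pair needs $2m$ Bernoulli variables. Let $\pi\le2\sum_kp_k\le\rho$ be the probability that they are not all zero. For each edge of $A$, with probability $\pi/\rho$, draw them from their law conditioned on not all being zero. In every other case, set the corresponding replica entries to zero.

Given $G$, each edge of $G$ then independently receives the required product law, and each non-edge receives zeros. ∎

**Proof of Lemma 2.2.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_k$ be independent centred $n\times n$ matrices of spectral norm at most $b$. If $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$ have spectral norm at most $\nu$, then
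$$\mathbb P\Big(\Big\|\sum Z_k\Big\|\ge t\Big)\le2n\exp\{-t^2/(2\nu+2bt/3)\}.$$
Apply this to the single-entry summands of $\tilde G_0-G$, with $b=8/\rho$, $\nu=8n/\rho$ and $t=n\eta/5$. Since $d\ge\log n$, the first claim follows for large $C_0$.

To define Repair, find vectors $y,z$ with $\operatorname{Av}y^2=\operatorname{Av}z^2=1$ and
$$\lambda:=\langle\tilde G_0-M,yz^\top\rangle\ge\tfrac12\|\tilde G_0-M\|_{\rm op}.$$
Running $O(\log n)$ power iterations from each basis vector does this in $\tilde O(n^3)$ time. If $\lambda<2\eta/5$, stop. Otherwise replace $M$ by $\Pi(M+\eta yz^\top/5)$ and repeat. Allow at most $\lceil25/\eta^2\rceil+1=O(n)$ iterations.

On $\mathcal E$, an update has $\langle G-M,yz^\top\rangle\ge\eta/5$. Since $G$ is itself a pilot, $\Pi$ does not increase the distance to $G$. Each update therefore lowers $\|G-M\|_2^2\le1$ by at least $\eta^2/25$, and the stopping rule is reached. At that point $\|G-M\|_{\rm op}\le4\eta/5+\eta/5$. ∎

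We will repeatedly use the following consequence of $\|\Delta\|_{\rm op}\le\eta$:
$$\operatorname{Av}_u\big\{\operatorname{Av}_x\Delta(u,x)b(x)\big\}^2\le\eta^2\qquad\text{whenever }|b|\le1.\tag{5}$$

**Proof of Lemma 2.3.** For a node $i$ of $S$, let $F_i$ be the average over $x_i$ of the product of all factors of $t_S$ that involve $x_i$. Choose $j$ with $ij\in S$. In that product, $x_j$ appears only through $\Delta(x_j,x_i)$, so (5) gives $\operatorname{Av}F_i^2\le\eta^2$. All other factors are bounded by one. Hence $|t_S|\le\operatorname{Av}|F_i|\le\eta$.

Now let $i,i'$ be nodes of $S$ that are not adjacent in $R$. No factor involves both $x_i$ and $x_{i'}$. Hence $|t_S|\le\operatorname{Av}|F_iF_{i'}|\le\eta^2$. ∎

**Proof of Theorem 2.1.** Condition on $G$ and $M$. The mean of $\operatorname{Av}h_{\mathcal S}$ is $\sum_{S\in\mathcal S}t_S$.

Write $\tilde G_e-M=\Delta+Z_e$. The entries of all the $Z_e$ are independent and centred, with variance at most $C/\rho$. The centred version of $\operatorname{Av}h_{\mathcal S}$ is a sum of boundedly many terms $\operatorname{Av}_xb(x)\prod_{e\in S}Z_e(x_e)$, with $|b|\le1$ and $\emptyset\ne S\in\mathcal S$. In the second moment of such a term, two tuples contribute only if they agree on the nodes of $S$. Thus, for any family $\mathcal S$ closed under subsets,
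$$\operatorname{Var}(\operatorname{Av}h_{\mathcal S}\mid G,M)\le C\max_{\emptyset\ne S\in\mathcal S}n^{-v(S)}\rho^{-|S|}.\tag{6}$$
Also $\mathbb Eh_{\mathcal S}(x)^2\le C\max_{S\in\mathcal S}\rho^{-|S|}$. Sampling $N$ tuples therefore adds at most $CN^{-1}\max_{S\in\mathcal S}\rho^{-|S|}$ to the mean squared error. The conditional bias is always bounded, so $\mathcal E^c$ contributes $O(n^{-10})$ to its mean square.

For $\mathcal S_0$, the bias on $\mathcal E$ is at most $C\eta$ by Lemma 2.3, and the sampling variance is at most $C/n$.

For $\mathcal S_1$, the bias on $\mathcal E$ is at most $C\eta^2$. The function $k\mapsto n^{-k}\rho^{-\binom k2}$ is log-convex. So the right side of (6) is at most $C(n^{-2}\rho^{-1}+n^{-\omega}\rho^{-\binom\omega2})$. Since $n^{-2}\rho^{-1}\le d^{-2}$ and $N\le n^\omega$, the claim follows. ∎

### A.2 The refined pilot

**Proof of Lemma 2.4.** For every pair $ij$ in $[r]$, let $K_{ij}\in\{\mathbf 1,M,\Delta\}$ be its factor in $t_S$. If $S\notin\mathcal S_2$, label the nodes so that $13,14,25,26\in S$. For some $|b|\le1$,
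$$t_S=\operatorname{Av}_{x_3,\dots,x_r}b(x_3,\dots,x_r)\operatorname{Av}_{u,w}K_{12}(u,w)\prod_{i\ge3}K_{1i}(u,x_i)K_{2i}(w,x_i).$$
Apply Cauchy–Schwarz in $(x_3,\dots,x_r)$ and expand the square, as in the theory of quasirandom graphs (Chung, Graham and Wilson, 1989):
$$t_S^2\le\operatorname{Av}_{\mathbf u}\prod_{i\ge3}\big|\operatorname{Av}_xK_{1i}(u,x)K_{1i}(u',x)K_{2i}(w,x)K_{2i}(w',x)\big|\le\operatorname{Av}_{\mathbf u}\big|\Gamma_{K_{23}}\Gamma^*_{K_{15}}\big|\,\big|\Gamma_{K_{24}}\Gamma^*_{K_{16}}\big|.$$
A second application of Cauchy–Schwarz bounds this by $\Psi(M)$.

For the second claim, note that a graph of minimum degree at least five contains two disjoint V-shapes. Indeed, after one is chosen, any other node has two neighbours outside it. So every subgraph of a set $S\in\mathcal S_2$ has a node of degree at most four. Remove such nodes one at a time and reverse the order. ∎

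**Proof of Lemma 2.5.** A given column is selected more than $m$ times with probability at most $1/m!$, and $n/m!\le n^{-10}$ for large $n$. Since $\Psi\le1$, we may assume an unlimited supply of test replicas. For the same reason we may condition on $(G,\tilde G_0)$ and assume $\mathcal E$. Every $M_t$ then satisfies $\|G-M_t\|_{\rm op}\le\eta$. Fix a round and condition on the past.

*Step 1: estimating $\Gamma$.* The variable $\hat\Gamma_L(\mathbf u)$ is unbiased for $\Gamma_L(\mathbf u)$. It is an average of $n$ independent terms, each with absolute value and second moment at most $Tp_2^{-4}$. Moreover,
$$n\kappa^2p_2^4/T\ge c\,n\rho^4\kappa^4/\log^4n=c\log^2n .$$
By Bernstein's inequality and a union bound, with probability at least $1-n^{-10}$ we have $|\hat\Gamma_L-\Gamma_L|\le\kappa$ for all $L$ and $\mathbf u$. Condition on test data with this property.

Then $\bar\Gamma_L$ lies between $0$ and $\Gamma_L$, and $\Gamma_L^2\le2\bar\Gamma_L^2+8\kappa^2$. By (5), averaging $\Gamma_L^2$ over $u$ alone, or over $u'$ alone, gives at most $\eta^2$. The same holds for $(\Gamma_L^*)^2$ with $w$ or $w'$. For any $L,L'$,
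$$(\Gamma_L\Gamma^*_{L'})^2\le4(\bar\Gamma_L\bar\Gamma^*_{L'})^2+16\kappa^2\Gamma_L^2+8\kappa^2(\Gamma^*_{L'})^2 .$$
Averaging gives
$$\Psi(M_t)\le4\bar\Psi+24\kappa^2\eta^2.\tag{7}$$

*Step 2: the update direction.* Let $\mathbb E'$ denote expectation over the three fresh update replicas. Since $\bar\Gamma_L\Gamma_L\ge\bar\Gamma_L^2$,
$$\mathbb E'\langle\Delta,V\rangle=\operatorname{Av}_{\mathbf u}\phi\,\Gamma_L\ge\bar\Psi.\tag{8}$$
Split each of the three tilded factors in $V$ into its mean and its noise. The means are bounded by one, and the noise entries are independent with variance at most $1/p_1$. The resulting eight terms are orthogonal, so
$$\mathbb E'\|V\|_2^2\le\sum_{J\subseteq\{u',w,w'\}}(np_1)^{-|J|}\operatorname{Av}_{u,J}\big(\operatorname{Av}_{J^c}|\phi|\big)^2,$$
where $J^c=\{u',w,w'\}\setminus J$. Since $\kappa^2\ge d^{-1/2}\log^3n$, we have $np_1\ge d\kappa^2/48\ge\max(1,1/\eta)$.

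If $J^c$ contains $w$ or $w'$, write $|\phi|=|\bar\Gamma_L\bar\Gamma^*_{L'}|\,|\bar\Gamma^*_{L'}|$. Cauchy–Schwarz gives
$$(\operatorname{Av}_{J^c}|\phi|)^2\le\eta^2\operatorname{Av}_{J^c}(\bar\Gamma_L\bar\Gamma^*_{L'})^2 .$$
Otherwise $|J|\ge2$, so $(np_1)^{-|J|}\le\eta^2$, and we use $\phi^2\le(\bar\Gamma_L\bar\Gamma^*_{L'})^2$. In both cases the term is at most $\eta^2\bar\Psi$. Hence
$$\mathbb E'\|V\|_2^2\le8\eta^2\bar\Psi.\tag{9}$$

*Step 3: the energy decreases.* Neither $\Pi$ nor Repair increases the distance to $G$. By (8) and (9),
$$\mathbb E'\|G-M_{t+1}\|_2^2\le\|G-M_t\|_2^2-\bar\Psi/(8\eta^2).$$
Combine this with (7). On the exceptional event of Step 1, $\Psi$ and both squared norms still lie in $[0,1]$. Therefore
$$\mathbb E\Psi(M_t)\le32\eta^2\,\mathbb E\big(\|G-M_t\|_2^2-\|G-M_{t+1}\|_2^2\big)+24\kappa^2\eta^2+Cn^{-10}.$$
Average over $t\in[T]$. The first term telescopes, and $1/T\le\kappa^2$. ∎

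### A.3 Proofs of Theorem 2.2 and Corollary 2.1

**Proof of Theorem 2.2.** By Lemmas 2.4 and 2.5, the mean square of the conditional bias of $\operatorname{Av}h_{\mathcal S_2}$ is at most $C\kappa^2\eta^2\le C\delta_2^2$.

By the ordering in Lemma 2.4, a nonempty $S\in\mathcal S_2$ has $|S|\le1+4\{v(S)-2\}$. Since $n\rho^4\ge1$, the bound (6) is at most $C/(n^2\rho)\le C\delta_2^2$.

It remains to evaluate the average. Expand $h_{\mathcal S_2}$ into boundedly many terms $b(x)\prod_{e\in S}\tilde G_e(x_e)$, where $S\in\mathcal S_2$ and $b=\pm\prod_{e\notin S}\hat M(x_e)$. For each term, draw the coordinates in the order of Lemma 2.4, as follows.

Given the earlier coordinates, let $w_i(x_i)$ be the product of $\tilde G_e(x_e)$ over the at most four edges of $S$ that join $i$ to earlier nodes. Set $W_i=\operatorname{Av}_{x_i}w_i(x_i)$. Draw $x_i$ with probability proportional to $w_i$, or uniformly if $W_i=0$. Given the replicas and the pilot, $b(x)\prod_iW_i$ is unbiased for the average of the term.

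The replicas in $w_i$ have not been used earlier in this draw. Conditionally on $G$ and the earlier steps, $W_i$ therefore has mean at most one and variance at most $C/(n\rho^4)\le C$. Hence $\mathbb E\prod_iW_i^2\le C$.

We average $n^2$ conditionally independent draws for each term. This adds $C/n^2$ to the mean squared error and costs $O(n^3)$. The pilot needs $T=O(\sqrt n)$ rounds, each of cost $O(n^5)$. ∎

**Proof of Corollary 2.1.** Tuples with a repeated index form an $O(1/n)$ fraction of $[n]^r$. Given $X$, two summands of $t(R,G)$ are independent unless they share at least two nodes. Thus $\operatorname{Var}\{t(R,G)\mid X\}\le C/n^2$. Applying the Hoeffding decomposition to the conditional mean gives
$$\mathbb E\Big\{t(R,G)-\theta-\frac1n\sum_ig(X_i)\Big\}^2\le C/n^2 .$$
Since $|g|\le r$, the first claim follows from Theorems 2.1 and 2.2.

Under either set of further conditions, $\sqrt n\,\delta_j\to0$ and $\delta_0\to0$. Hence $\sqrt n(\hat\theta_j-\theta)-n^{-1/2}\sum_ig(X_i)\to0$ and $\hat\sigma^2-\sigma^2\to0$ in probability, uniformly in $f$. The Berry–Esseen theorem and Slutsky's lemma complete the proof. ∎

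## B Proofs for Section 3

### B.1 Signed moments

For an edge set $H$, let $t_\tau(H)=\mathbb E_\tau\prod_{e\in H}\zeta_e$.

A *colouring* of a loopless multigraph $H$ is a homomorphism $c:H\to B$. For a node $u$ and a colour $b$ adjacent to $c(u)$, let $n_b(u)$ be the number of edges from $u$ to nodes of colour $b$. Call $u$ *even* if all the $n_b(u)$ are even, and *odd* if all are odd. The colouring is *admissible* if every node is even or odd.

For an admissible colouring, let $\pi(H,c)\in\{0,1\}$ be the parity of the number of odd nodes of colour 1. Let $Q$ be the adjacency matrix of $H$ modulo 2, with diagonal entry $\iota$ at odd nodes and $0$ at even nodes. Write $\operatorname{rk}(H,c)$ for its rank over $\mathbb F_2$.

**Lemma B.1.** *For every edge set $H$,*
$$t_\tau(H)=v(B)^{-v(H)}\sum_{c\text{ admissible}}\tau^{\pi(H,c)}\,q^{-\operatorname{rk}(H,c)/2}.$$

*Proof.* Condition on the colours, which must form a homomorphism for the product to be nonzero, and on all the vectors $y_u,z_u$. The signs of node $u$ contribute $\mathbb E\prod_b\chi_b^{n_b(u)}$. This equals $1$ if $u$ is even, the right side of (3) if $u$ is odd, and $0$ otherwise.

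For an admissible colouring, what remains is $\tau^{\pi(H,c)}(-1)^{\sum_{u,w}Q_{uw}\,y_u\cdot z_w}$. Average over each of the $\ell$ coordinates separately. Each gives $\mathbb E(-1)^{y^\top Qz}=\mathbb P(Qz=0)=2^{-\operatorname{rk}(H,c)}$. Finally, $2^\ell=q^{1/2}$. ∎

The next lemma is the main step. Define
$$\Phi(H,c)=n^{v(H)}\rho^{|H|}q^{-\operatorname{rk}(H,c)},$$
counting edges with multiplicity. A single node without edges is allowed, and has $\Phi=n$.

**Lemma B.2.** *Suppose $d\le\sqrt n$. Let $H$ be a connected multigraph with an admissible colouring $c$. Then $\Phi(H,c)\le n$. If $\pi(H,c)=1$, then $\Phi(H,c)\le1$.*

*Proof.* Odd nodes have degree at least three, and even nodes have even degree. So no node has degree one. A node $w$ of degree two is even, and both its edges lead to the same colour. We remove such a node in one of two ways.

*Case 1: both edges lead to the same node.* Delete $w$. Its row in $Q$ is zero, so the rank does not change. The new graph $H'$ satisfies $\Phi(H)=n\rho^2\,\Phi(H')\le\Phi(H')$.

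*Case 2: the edges lead to distinct nodes $u,u'$.* Delete $w$ and identify $u$ with $u'$. These two nodes have the same colour, so no loop arises. Modulo two, the counts $n_b$ of the merged node are $n_b(u)+n_b(u')$. It is therefore odd if exactly one of $u,u'$ was odd, and even otherwise.

In $Q$, add row $u'$ to row $u$, and column $u'$ to column $u$. Row $w$ and column $w$ now have a single nonzero entry, at $u'$. Use them to clear the rest of column $u'$ and row $u'$. The result is the direct sum of a nonsingular $2\times2$ block and the matrix of $H'$. So the numbers of nodes and edges, and the rank, each drop by two. Hence $\Phi(H)=(d/q)^2\,\Phi(H')\le\Phi(H')$.

Both operations preserve connectivity, admissibility and $\pi$. Repeat them until no node has degree two. If a single node remains, then $\Phi=n$ and $\pi=0$.

Otherwise all degrees are at least three. Let $k$ be the number of nodes of degree three. Since $n\rho^2\le1$,
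$$\Phi=q^{-\operatorname{rk}}\prod_un\rho^{\deg(u)/2}\le q^{-\operatorname{rk}}(n\rho^{3/2})^k .$$
If $k=0$, this is at most one. If $k>0$, the nodes of degree three are odd, which forces $B=K_4$ and $\iota=1$. At least $k/4$ of them share a colour. These are pairwise non-adjacent, so they index an identity submatrix of $Q$. Thus $\operatorname{rk}\ge k/4$, and $\Phi\le(n^4\rho^6/q)^{k/4}\le1$. ∎

### B.2 Comparing the two models

We use the recursion of Rush et al. (2022), which builds on Schramm and Wein (2022), and include the short argument that we need. Define $\lambda$ on the edge sets of $K_n$ by
$$t_+(K)=\sum_{H\subseteq K}\lambda(H)\,t_-(K\setminus H).\tag{10}$$
In particular, $\lambda(\emptyset)=1$.

**Lemma B.3.** *If $d\le\sqrt n$ and $|H|\le D$, then $\lambda(H)^2\le(4D^2)^{|H|}\,n^{-v(H)}\rho^{-|H|}$.*

*Proof.* Both $t_+$ and $t_-$ are multiplicative over node-disjoint unions. By induction in (10), so is $\lambda$. We may therefore assume that $H$ is connected and nonempty. Inverting the convolution in (10) gives
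$$\lambda(H)=\sum_{j\ge0}(-1)^j\sum_{H=H_0\sqcup\dots\sqcup H_j}(t_+-t_-)(H_0)\prod_{i=1}^jt_-(H_i).$$
The inner sum runs over ordered partitions of the edges into nonempty parts. There are at most $|H|^{|H|}$ terms in all.

Consider a nonzero term, and let $C_1,\dots,C_k$ be the connected components of all its parts. By Lemma B.1, only colourings with $\pi=1$ contribute to $t_+-t_-$. Rank is additive over components, and so is $\pi$ modulo two. Hence there are admissible colourings of the $C_i$, at least one of them with $\pi=1$, such that the square of the term is at most
$$4\prod_iq^{-\operatorname{rk}(C_i)}=4\rho^{-|H|}\prod_i\Phi(C_i)\,n^{-v(C_i)}\le4\rho^{-|H|}\,n^{k-1-\sum_iv(C_i)} .$$
The last step is Lemma B.2. Since $H$ is connected, $\sum_iv(C_i)\ge v(H)+k-1$. Summing over the terms gives $\lambda(H)^2\le4|H|^{2|H|}n^{-v(H)}\rho^{-|H|}$. ∎

**Lemma B.4.** *If $d\le\sqrt n$, then every polynomial $P(A)$ of degree at most $D$ satisfies $(\mathbb E_+P)^2\le2\,\mathbb E_-P^2$.*

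*Proof.* Given the types, $A_e$ has mean $p_e=\rho(1+a\zeta_e)/2\in[\rho/4,3\rho/4]$. Define
$$Y_K=\prod_{e\in K}\Big(A_e-\frac\rho2\Big),\qquad\psi_H=\prod_{e\in H}\frac{A_e-p_e}{p_e(1-p_e)},\qquad\Lambda=\sum_{|H|\le D}\Big(\frac{\rho a}2\Big)^{|H|}\lambda(H)\,\psi_H .$$
Conditioning on the types gives
$$\mathbb E_-[Y_K\psi_H]=\mathbb 1[H\subseteq K]\,(\rho a/2)^{|K\setminus H|}\,t_-(K\setminus H).$$
By (10), $\mathbb E_-[Y_K\Lambda]=(\rho a/2)^{|K|}t_+(K)=\mathbb E_+Y_K$ whenever $|K|\le D$. These $Y_K$ span the polynomials of degree at most $D$ on binary inputs. Hence $\mathbb E_+P=\mathbb E_-[P\Lambda]$, and it suffices to show that $\mathbb E_-\Lambda^2\le2$.

The $\psi_H$ are orthogonal, and $\mathbb E_-\psi_H^2\le\{16/(3\rho)\}^{|H|}$. A set of $k$ edges spans at most $2k$ nodes, so
$$\sum_{|H|=k}n^{-v(H)}\le\sum_{v=2}^{2k}\frac1{v!}\binom{2k^2}k\le(6k)^k .$$
By Lemma B.3 and the choice $a=D^{-3/2}/10$,
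$$\mathbb E_-\Lambda^2\le\sum_{|H|\le D}(2\rho a^2)^{|H|}\lambda(H)^2\le\sum_{k=0}^D(48a^2D^3)^k\le\sum_{k\ge0}0.48^k<2 .\qquad∎$$

### B.3 Proofs of Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.1.** Expanding $f_\pm=(1+a\zeta)/2$ gives
$$\theta_+-\theta_-=2^{-s}\sum_{S\subseteq E(R)}a^{|S|}(t_+-t_-)(S).$$
By Lemma B.1, every summand is nonnegative. Keep one copy of $B$, with its identity colouring. All its nodes are odd, so $\pi=1$.

For the cliques, $Q$ is the all-ones matrix and has rank one. For $K_{4,4}$, $Q$ is the adjacency matrix and has rank two. Call this rank $k_B$. Since $B$ has at most 16 edges and $q<4q_0$,
$$\theta_+-\theta_-\ge c\,a^{16}q^{-k_B/2}\ge cD^{-24}q_0^{-k_B/2}.$$

Let $\epsilon$ be the larger of the two root mean squared errors. Apply Lemma B.4 to $P=\hat\theta-\theta_-$:
$$\theta_+-\theta_--\epsilon\le\mathbb E_+P\le\sqrt2\,\epsilon .$$
Thus $\epsilon\ge(\theta_+-\theta_-)/3$, which is the stated bound.

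There are at most 8 colours, $q$ pairs $(y,z)$, and at most 8 sign vectors satisfying (3). So the number of blocks is at most $64q\le256q_0$. ∎

**Proof of Corollary 3.1.** For the upper bounds, use Corollary 2.1. If $\omega\le3$, take $\hat\theta_1$ with $N=n^\omega$. If $\omega\ge5$, take $\hat\theta_0$. If $\omega=4$, take $\hat\theta_0$ for $\gamma\le2/5$, and otherwise $\hat\theta_1$ with $N=n^4$. Here $(n^4\rho^6)^{-1/2}=n^{1-3\gamma}$, and $3\gamma-1\le\gamma$ when $\gamma\le1/2$.

For $\gamma\le1/2$, the lower bounds follow from Theorem 3.1. For $\gamma>1/2$, we need only the bound $cn^{-1/2}$, which holds for all estimators. Take $f=\mathbb 1_{[0,p]^2}$, so that $\theta=p^r$, with $p=1/2$ or $p=1/2+1/(4\sqrt n)$. The network is a randomized function of $n$ independent Bernoulli$(p)$ variables. By Pinsker's inequality, the two laws are at total variation distance at most $1/2$. Le Cam's two-point argument gives the bound. ∎

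## C Proof of Theorem 4.1

Let $W(u,x)=f(X_u,X_x)$, and choose $M^\circ\in\mathcal N$ with $|M^\circ-W|\le1/n$ entrywise. Put $Z=\tilde G_0-\mathbb E[\tilde G_0\mid X]$.

Given $X$, the variables $Z(u,x)+Z(x,u)$ for $u<x$ are independent and centred. Their absolute values and variances are at most $C/\rho$. Also $\log|\mathcal N|\le Cn\log n$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-10}$,
$$|\langle Z,M'-M^\circ\rangle|\le C\big(\eta\|M'-M^\circ\|_2+\eta^2\big)\qquad\text{for all }M'\in\mathcal N .$$
The least squares pilot satisfies $\|M-M^\circ\|_2^2\le2\langle\tilde G_0-M^\circ,M-M^\circ\rangle$. Moreover, $\|\mathbb E[\tilde G_0\mid X]-M^\circ\|_2\le2n^{-1/2}$. Hence $\|W-M\|_2\le C\eta$ on this event.

Suppose $S$ contains a cycle, of length $k\ge3$. In $t_S$, replace the factors $G-M$ by $W-M$ one at a time. Each replacement changes the value by at most $\|G-W\|_{\rm op}$, by the first part of the proof of Lemma 2.3.

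Now take absolute values and bound all factors outside the cycle by one. What remains is the normalized trace of the $k$th power of the symmetric matrix $(|W(u,x)-M(u,x)|)$, which is at most $\|W-M\|_2^k\le\|W-M\|_2^3$. So, on the same event,
$$|t_S|\le s\|G-W\|_{\rm op}+C\eta^3 .$$

A symmetric matrix with independent centred entries bounded by one has spectral norm at most $C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8). The diagonal of $G-W$ adds at most one to the spectral norm. Thus $\mathbb E\|G-W\|_{\rm op}^2\le C/n$, and the discarded terms have mean square at most $C(n^{-1}+\eta^6)$.

Finally, a nonempty forest has $v(S)\ge|S|+1$. So (6) bounds the conditional variance by $C/n$. ∎
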